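# The minimax price of a change-point in integer-valued time series with unknown conditional distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how well change-points can be estimated in a count time series when only the conditional mean is modelled. The classical cost $\log n$ of a change-point has to be replaced by
$$\Lambda(n)=\int_0^\infty\log\big(1+n\,\mathbb P(Z>y)\big)\,dy,$$
where $Z$ bounds the marginal tail of the series. For a class of autoregressions that includes the INARCH models, and for every integrable tail, the minimax risk with $K$ regimes is of order $K\Lambda(n/K)$. It is attained by a Poisson quasi-likelihood estimator whose penalty is a weighted sum of the order statistics. This estimator satisfies an oracle inequality under arbitrary dependence. For changes in level and unbounded light tails, we also find the exact detection boundary and show that the Poisson quasi-likelihood ratio attains it. For stationary ergodic regimes with $p$ moments, the smallest consistent linear penalty has order $n^{1/p}$, and no data-driven rule avoids this barrier.

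*Keywords:* Multiple change-points, integer-valued time series, Poisson quasi-likelihood, minimax risk, detection boundary, oracle inequality.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be integrable $\mathbb N_0$-valued random variables, adapted to a filtration $(\mathcal F_t)$, with conditional mean
$$\lambda_t=\mathbb E(Y_t\mid\mathcal F_{t-1}).$$
In the piecewise autoregression of Diop and Kengne (2019), $\lambda_t$ is a known function of the past and of a parameter that is constant between unknown change-points. The conditional distribution is unspecified, and the segmentation is obtained by penalizing the Poisson quasi-likelihood (see Ahmad and Francq (2016)). Diop and Kengne study the consistency of this procedure and leave its oracle properties open. To our knowledge, it is also unknown what the best procedure can achieve in this model. We address three issues.

(i) **The price of the semi-parametric setting.** For independent observations from a known exponential family, $K$ regimes cost $K\log(en/K)$; see Lebarbier (2005), Cleynen and Lebarbier (2014, 2017), and Verzelen *et al.* (2020) for the Gaussian minimax theory. A short segment of a Poisson process becomes detectable when its Kullback-Leibler divergence reaches $\log n$ (Rivera and Walther (2013)). With independent noise of bounded variance, one change in a univariate mean can still be tested at the Gaussian rate (Li *et al.* (2023)).

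One might therefore expect a robust method to recover the classical rates here. Theorem 3.2 shows that none does: the minimax risk is of order $K\Lambda(n/K)$. A change-point costs $\log^2n$ under geometric tails and $n^{1/p}$ under Pareto tails. Theorem 3.3 gives the exact constant for detection. A segment of length $\ell$ and mean $\omega_1$, in a series of mean $\omega_0$, becomes detectable when
$$\ell\,\big\{\omega_1\log(\omega_1/\omega_0)-\omega_1+\omega_0\big\}\sim\Lambda(n).$$
The Poisson divergence appears on the left although no Poisson assumption is made. In this sense the Poisson contrast is exactly minimax.

(ii) **The non-asymptotic point of view.** The oracle inequalities cited above rely on independence. Aubert *et al.* (2024) remove independence for likelihoods with bounded or sub-exponential log-ratios. Theorem 3.1 treats the quasi-likelihood, has leading constant $1+\varepsilon$, and asks only that the observations be integrable.

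(iii) **The asymptotic point of view.** Polynomial penalties are classical sufficient conditions under moment assumptions (Yao and Au (1989)), and heavy tails are known to slow down least squares (Han and Wellner (2019)). Theorems 3.4 and 3.5 identify the necessary order for stationary ergodic regimes, and show that the obstruction concerns every estimator.

The upper bounds come from writing $Y_t=\sum_{y\ge0}\mathbf 1\{Y_t>y\}$. The Poisson quasi-likelihood ratio is additive over these binary layers, and each layer pays the logarithm of its own number of ones. Within a layer we use martingale bracketing in the manner of van de Geer (1995).

The lower bounds use a process whose jumps become larger and rarer as the evidence for a change grows. Hiding a mean in rare large values goes back to Bahadur and Savage (1956). Related extremal problems for an increasing process and its compensator are solved by Gushchin (2018). The diagonal argument of Theorem 3.5 is of the type described by Ryabko (2019).

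Two points of scope should be noted. Our loss is the Poisson divergence along the observed path, as is natural when the true likelihood is unspecified. Also, the introduction of Diop and Kengne describes the conditional law as a fixed function of $\lambda_t$. Their proofs do not use this restriction and we do not impose it. Our upper bounds cover that submodel, whereas our lower bounds use the full conditional-mean model.

Section 2 gives the notations and the basic inequality, Section 3 the main results, Section 4 some examples and Section 5 the proofs.

## 2 Notations and Poisson quasi-likelihood

### 2.1 Notations

Let $\Theta\subset\mathbb R^d$ be compact. We write $\|\cdot\|$ for the sup norm, scaled so that $\Theta$ has diameter at most one. For $\vartheta=(\theta_1,\dots,\theta_n)\in\Theta^n$, $|\vartheta|$ is the number of its constant pieces.

Let $Z\ge0$ be integrable and $\bar F(y)=\mathbb P(Z>y)$. Put $Q(u)=\inf\{y\ge0:\bar F(y)\le u\}$ for $0<u<1$, and $Q(u)=Q(1-)$ for $u\ge1$. For $x\ge1$, define
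$$\Lambda(x)=\int_0^\infty\log(1+x\bar F(y))\,dy=\int_0^1\frac{xQ(u)}{1+xu}\,du,$$
$$H(x)=\int_0^\infty\min(1,x\bar F(y))\,dy=x\int_0^{1/x}Q(u)\,du .$$
We have $Q(1/x)\le H(x)\le\Lambda(x)/\log2$ and $\Lambda(x)\le x\,\mathbb EZ$. By dominated convergence, $\Lambda(x)=o(x)$.

**Assumption T($Z$):** $\ \frac1n\sum_{t=1}^n\mathbb E(Y_t-y)_+\le\mathbb E(Z-y)_+$ for all $y\ge0$.

This holds in particular if $\frac1n\sum_t\mathbb P(Y_t>y)\le\bar F(y)$ for all $y$. Thus every integrable series satisfies it for some $Z$.

Let $N_y=\#\{t\le n:Y_t>y\}$ and $\nu_y=\mathbb EN_y$. Since $\int_0^uQ=\min_{y\ge0}\{uy+\mathbb E(Z-y)_+\}$, assumption T($Z$) bounds the integrated quantiles of the average marginal law by those of $Z$. Both $\Lambda$ and $H$ integrate $Q$ against nonincreasing weights. Hence, for $1\le K\le n$,
$$\sum_{y\in\mathbb N_0}\log(1+\nu_y/K)\le\Lambda(n/K),\qquad\sum_{y\in\mathbb N_0}\min(1,\nu_y)\le H(n).\tag{2.1}$$

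With $Y_{(1)}\ge\dots\ge Y_{(n)}$ the ordered observations, define
$$\Psi_n(K)=K\sum_{y\in\mathbb N_0}\log\Big(1+\frac{N_y}K\Big)=K\sum_{i=1}^nY_{(i)}\log\frac{K+i}{K+i-1}.$$
Then $\Psi_n(K)\le K\Psi_n(1)$, and Jensen's inequality gives $\mathbb E\Psi_n(K)\le K\Lambda(n/K)$.

### 2.2 Poisson quasi-likelihood

The fitted mean is $\widehat\lambda_t(\theta)=f(Y_{t-1},\dots,Y_1,0,\dots;\theta)$. With $\mathrm{kl}(u,v)=u\log(u/v)-u+v$, the quasi-log-likelihood and the loss are
$$L_n(\vartheta)=\sum_{t=1}^n\big\{Y_t\log\widehat\lambda_t(\theta_t)-\widehat\lambda_t(\theta_t)\big\},\qquad KL_n(\vartheta)=\sum_{t=1}^n\mathrm{kl}\big(\lambda_t,\widehat\lambda_t(\theta_t)\big).$$

We assume throughout that $f(y;\cdot)$ is positive and Lipschitz for each finitely supported sequence $y$. Let $b_t$ be the smallest positive integer such that
$$\big|\log\widehat\lambda_t(\theta)-\log\widehat\lambda_t(\theta')\big|\le\min\big(b_t,\ e^{b_t}\|\theta-\theta'\|\big)\quad\text{for all }\theta,\theta'\in\Theta .$$
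The sequence $(b_t)$ is predictable, and $b=\max_{t\le n}b_t$ is a finite statistic. The following conditions are used only where stated.

**(A1):** $b\le b_0$ for a constant $b_0$ depending only on $f$ and $\Theta$.

**(A2):** There are $\theta^{(0)},\theta^{(1)}\in\Theta$ and distinct $\omega_0,\omega_1>0$ such that $f(y;\theta^{(e)})=\omega_e+h(y)$ for $e=0,1$. Here $0\le h(y)\le h_0+\sum_k\alpha_ky_k$, with $\alpha_k\ge0$ and $a=\sum_k\alpha_k<1$.

**(A3):** $f\ge\underline c>0$, and for some $\alpha_k\ge0$ with $\sum_k\alpha_k<1$,
$$|f(y;\theta)-f(y';\theta)|\le\sum_k\alpha_k|y_k-y_k'|,\qquad|f(y;\theta)-f(y;\theta')|\le C(1+\sup_ky_k)\|\theta-\theta'\|.$$

Condition (A2) says that the intercept is free. For convex $\Theta$, (A3) follows from the assumptions of Diop and Kengne. It implies $b\le C\log(2+\max_tY_t)$.

The next proposition is the layer inequality announced above.

**Proposition 2.1.** *For each integer $j\ge1$, let $g^j_t(\theta)$ be $\mathcal F_{t-1}$-measurable, with $|g_t^j(\theta)|\le j$ and $|g_t^j(\theta)-g_t^j(\theta')|\le e^j\|\theta-\theta'\|$. Under T($Z$), there is a random variable $\xi\ge0$ with $\mathbb E\xi\le2H(n)$ such that, almost surely, for all $j$ and all $\vartheta\in\Theta^n$,*
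$$\sum_{t=1}^n\Big\{Y_t\,g_t^j(\theta_t)-\lambda_t\big(e^{g_t^j(\theta_t)}-1\big)\Big\}\le C_0\,d\,j\,\big\{\Psi_n(|\vartheta|)+\xi\big\},\tag{2.2}$$
*where $C_0$ is a numerical constant.*

## 3 Estimation procedure and main results

### 3.1 Penalized Poisson quasi-likelihood estimator

Define
$$\widehat\vartheta\in\underset{\vartheta\in\Theta^n}{\operatorname{argmin}}\ \big\{-L_n(\vartheta)+\kappa\,\Psi_n(|\vartheta|)\big\}.\tag{3.1}$$
The penalty depends on $\vartheta$ only through $|\vartheta|$, so the usual dynamic programming algorithm applies. The estimator does not use $Z$. It needs neither a maximal number of segments nor a minimal segment length.

**Theorem 3.1.** *Assume T($Z$). Let $0<\varepsilon\le1$ and let $\kappa\ge30C_0db^2/\varepsilon$, where $\kappa$ may be random. For each $\vartheta\in\Theta^n$, there is $\xi\ge0$ with $\mathbb E\xi\le2H(n)$ such that*
$$KL_n(\widehat\vartheta)\le(1+\varepsilon)KL_n(\vartheta)+\tfrac32\kappa\big\{\Psi_n(|\vartheta|)+\xi\big\}\quad\text{a.s.}$$
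*In particular, under (A1) and with $\kappa=30C_0db_0^2/\varepsilon$,*
$$\mathbb E\,KL_n(\widehat\vartheta)\le\inf_{\vartheta\in\Theta^n}\Big\{(1+\varepsilon)\,\mathbb E\,KL_n(\vartheta)+6\kappa\,|\vartheta|\,\Lambda\big(n/|\vartheta|\big)\Big\}.$$

No stationarity or mixing is assumed, and $f$ may be misspecified.

### 3.2 Minimax optimality

Let $\mathcal P_n(K,Z)$ be the set of laws satisfying T($Z$) under which $\lambda_t=\widehat\lambda_t(\theta_t)$ for all $t$, for some $\vartheta$ with $|\vartheta|\le K$. Define
$$\mathcal R_n(K,Z)=\inf_{\widehat\mu}\ \sup_{\mathcal P_n(K,Z)}\ \mathbb E\sum_{t=1}^n\mathrm{kl}(\lambda_t,\widehat\mu_t),$$
where $\widehat\mu$ ranges over all functions of the data with values in $[0,\infty)^n$. The remainder in Theorem 3.1 is optimal for each tail and each number of regimes.

**Theorem 3.2.** *Assume (A2). There is a constant $z_0$, depending only on $f$, such that for every integrable $Z\ge z_0$ and all $3\le K\le n$,*
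$$\mathcal R_n(K,Z)\ge c\,K\Lambda(n/K),$$
*where $c>0$ depends only on $f$ and $\mathbb EZ$. If (A1) also holds, then $\mathcal R_n(K,Z)\asymp K\Lambda(n/K)$, and the estimator (3.1) attains this order simultaneously for all such $K$ and $Z$.*

The restriction $Z\ge z_0$ is mild. Replacing $Z$ by $\max(Z,z_0)$ adds at most $z_0\log(1+x)$ to $\Lambda(x)$.

To obtain an exact constant, take $f(y;\theta)=\theta$, with $\Theta$ a compact interval of $(0,\infty)$. Fix distinct $\omega_0,\omega_1\in\Theta$ and $v>0$, and let
$$\ell_n=\big\lfloor v\,\Lambda(n)/\mathrm{kl}(\omega_1,\omega_0)\big\rfloor .$$
Among the laws satisfying T($Z$), consider the hypotheses

- $\mathcal H_0$: $\lambda_t=\omega_0$ for all $t$;
- $\mathcal H_1$: $\lambda_t=\omega_1$ on some nonrandom interval of length $\ell_n$, and $\lambda_t=\omega_0$ elsewhere.

The risk of a test is the sum of its two worst-case error probabilities. With $\bar Y$ the sample mean and $T$ ranging over all intervals, the Poisson quasi-likelihood ratio statistic is
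$$G_n=\max_T\ \sup_{\theta\in\Theta}\ \sum_{t\in T}\big\{Y_t\log(\theta/\bar Y)-\theta+\bar Y\big\},$$
with $G_n=0$ if $\bar Y=0$.

**Theorem 3.3.** *Let $Z\ge\lceil2\max(\omega_0,\omega_1)\rceil$ be unbounded and satisfy $H(x)=o(\Lambda(x))$.*

1. *If $v<1$, the risk of every test is at least $1-o(1)$.*
2. *If $1<v'<v$, the risk of the test that rejects when $G_n>v'\Lambda(n)$ tends to $0$.*

The statistic $G_n$ uses none of $\omega_0$, $\omega_1$ and $\ell_n$. By Karamata's theorem, $H=o(\Lambda)$ whenever $Q(1/x)$ is slowly varying. This covers Poisson, negative binomial, Weibull and lognormal tails.

### 3.3 Asymptotic behavior

We return to the stationary regimes of Diop and Kengne and to their criterion:
$$\widetilde\vartheta\in\underset{\vartheta\in\Theta^n}{\operatorname{argmin}}\ \big\{-2L_n(\vartheta)+\kappa_n|\vartheta|\big\},\qquad\kappa_n\ge0.\tag{3.2}$$

**Assumption B.** Let $0=\tau_0^*<\dots<\tau^*_{K^*}=1$ and $t_j^*=\lfloor n\tau_j^*\rfloor$. For $t^*_{j-1}<t\le t_j^*$ we observe $Y_t=Y_{t,j}$, where $(Y_{t,j})_{t\in\mathbb Z}$ is adapted, stationary, ergodic and square integrable. With $\lambda_{t,j}(\theta)=f(Y_{t-1,j},Y_{t-2,j},\dots;\theta)$, we have $\mathbb E(Y_{t,j}\mid\mathcal F_{t-1})=\lambda_{t,j}(\theta_j^*)$. Moreover $\theta_j^*\ne\theta_{j+1}^*$, and $\lambda_{0,j}(\theta)=\lambda_{0,j}(\theta_j^*)$ a.s. only if $\theta=\theta_j^*$.

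We call $\widetilde\vartheta$ consistent if its number of pieces, its change-points divided by $n$ and its successive values converge in probability to $K^*$, $(\tau_j^*)$ and $(\theta_j^*)$.

**Theorem 3.4.** *Assume (A3) and B. Take $Z=\max_jY_{0,j}$ and $\Gamma_n=\sum_{\ell\le n}\big(\sum_{k\ge\ell}\alpha_k\big)^2$. If $\kappa_n=o(n)$ and*
$$\frac{\kappa_n}{\Lambda(n)\log^2\Lambda(n)+\Gamma_n}\longrightarrow\infty,$$
*then $\widetilde\vartheta$ is consistent. Under (A1), the factor $\log^2\Lambda(n)$ can be removed.*

Now fix $0<\omega_1<\omega_0$ and a finitely supported law $G$ on $\mathbb N_0$ with mean $\omega_1$. Call a stationary ergodic count process *homogeneous* if its conditional mean given its past equals $\omega_0$. The next theorem applies to any estimator $\widehat K_n$ of the number of regimes, including those calibrated by the slope heuristic or by cross-validation.

**Theorem 3.5.** *Let $p>1$, and let the integers $\ell_n\ge1$ satisfy $\ell_n=o(n^{1/p})$ along a subsequence. Suppose that $\mathbb P(\widehat K_n>1)\to1$ along this subsequence whenever the data are a bounded homogeneous process in which a uniformly chosen interval of length $\ell_n$ is overwritten by independent draws from $G$. Then there is a homogeneous process with $\mathbb EY_0^p<\infty$ for which*
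$$\limsup_{n\to\infty}\mathbb P(\widehat K_n>1)=1 .$$

**Corollary 3.6.** *Let $f(y;\theta)=\theta$ on a nondegenerate compact interval of $(0,\infty)$. Let $p\ge2$ and $\kappa_n=o(n)$. The estimator (3.2) is consistent for all processes satisfying B with finite $p$-th moments if and only if $\liminf\kappa_n/n^{1/p}>0$.*

**Remark 3.7.** When the memory is geometric, Theorem 3.1 of Diop and Kengne (2019) allows $\kappa_n$ to diverge arbitrarily slowly. Corollary 3.6 shows that their conditional-mean and moment hypotheses require a growth condition as well. With three moments, the smallest admissible order is $n^{1/3}$, which is one of the penalties in their simulations.

## 4 Some examples

Direct integration gives the following values.

| Tail of $Z$ | Asymptotic equivalent of $\Lambda(n)$ |
|---|---|
| bounded, with essential supremum $M$ | $M\log n$ |
| Poisson | $\log^2n/(2\log\log n)$ |
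| $\log\bar F(y)\sim-\beta y$ (negative binomial) | $\log^2n/(2\beta)$ |
| $\log\bar F(y)\sim-y^\beta$ | $\frac\beta{1+\beta}(\log n)^{1+1/\beta}$ |
| $\bar F(y)\sim y^{-p}$, $p>1$ | $\frac{\pi}{\sin(\pi/p)}\,n^{1/p}$ |

The order $\log n$ survives only for bounded counts. Under Pareto tails, the minimax risk is of order $K^{1-1/p}n^{1/p}$.

**INARCH models.** Condition (A1) holds when $f=u_0+\sum_i\theta^iu_i$, where the $u_i$ are nonnegative functions of the past and $\theta=(\theta^1,\dots,\theta^d)\in\Theta\subset(0,\infty)^d$. This covers the INARCH models with positive coefficients. Condition (A2) holds when the model is contracting and its intercept is free.

**INGARCH models.** With a free feedback coefficient, (A1) fails but (A3) holds. The lower bound of Theorem 3.2 still applies. Theorem 3.1, with $\kappa$ proportional to $b^2$, gives the same order in probability up to a factor $\log^2\Lambda(n)$. We do not know whether this factor is needed.

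**INARCH($\infty$) models.** If $\alpha_k=O(k^{-\gamma})$ with $\gamma>3/2$, then $\Gamma_n$ is bounded. The Poisson example of Diop and Kengne has $\gamma=1.7$, and all its moments are finite (Doukhan *et al.* (2012)). Hence $\kappa_n=n^\delta$ is consistent for every $0<\delta<1$, whereas their condition requires $\delta>0.3$.

## 5 Proofs of the main results

The letters $c$ and $C$ stand for positive constants that may change from line to line.

### 5.1 Proof of Proposition 2.1

Fix $y\in\mathbb N_0$. Put $X_t=\mathbf 1\{Y_t>y\}$, $\pi_t=\mathbb E(X_t\mid\mathcal F_{t-1})$, $\Pi_t=\sum_{s\le t}\pi_s$, $\Pi=\Pi_n$ and $N=N_y$. For an interval $T$ and a sequence $g$, let
$$S_T(g)=\sum_{t\in T}\big\{X_tg_t-\pi_t(e^{g_t}-1)\big\},\qquad S=S_{[1,n]}.$$
Summing $X_t$ and $\pi_t$ over $y$ gives $Y_t$ and $\lambda_t$. So the left side of (2.2) is the sum over $y$ of $S(g)$, with $g_t=g_t^j(\theta_t)$.

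If $g$ is bounded and predictable, then $\mathbb E(e^{X_tg_t}\mid\mathcal F_{t-1})=1+\pi_t(e^{g_t}-1)$. Thus $\exp S_{[1,t]}(g)$ is a supermartingale, and
$$\mathbb P\big(\max_tS_{[1,t]}(g)>x\big)\le e^{-x}.\tag{5.1}$$
Let $\zeta'=(\Pi/2-N)_+$. Taking $g\equiv-1$ in (5.1), and using $\mathbb E\Pi=\nu_y$, we get
$$\Pi\le2N+2\zeta',\qquad\mathbb E\zeta'\le\min(1,\nu_y).\tag{5.2}$$

**(1.) A family of brackets.** For $j\ge1$, set $c_t=\lfloor e^j\Pi_{t-1}\rfloor+\lfloor e^j\Pi_t\rfloor$. This sequence is predictable and nondecreasing, and we call its level sets cells. If $c_s=c_t$ with $s<t$, the four integer parts involved are equal. Hence a cell with at least two elements has $\pi$-mass less than $e^{-j}$.

For integers $K\ge1$ and $q\ge e^{2j}$, so that $q\ge8$, fix a $1/q$-net $\Theta_q\subset\Theta$ with at most $q^d$ points. A labelling is a map $\chi:\{0,\dots,qK-1\}\to\Theta_q\cup\{*\}$ with at most $2K$ constant pieces. The number of labellings is at most
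$$\binom{qK+2K}{2K}(q^d+1)^{2K}\le\big(e(q+2)q^d\big)^{2K}\le q^{(2d+4)K}.$$
Each labelling defines a predictable sequence $\tilde g$. If $c_t\ge qK$ or $\chi(c_t)=*$, set $\tilde g_t=j$. Otherwise set $\tilde g_t=\min\{j,\ g_t^j(\chi(c_t))+e^j/q\}$.

Let $\zeta$ be the supremum of $\big(S(\tilde g)-(2d+7)K\log q\big)_+$ over $j,K,q,\chi$. By (5.1),
$$\mathbb P(\zeta>x)\le e^{-x}\sum_{q\ge8}\tfrac12\log q\sum_{K\ge1}q^{-3K}\le e^{-x},$$
so $\mathbb E\zeta\le1$.

**(2.) Approximation.** Take any $j$ and $\vartheta$. Let $K=|\vartheta|$, $g_t=g_t^j(\theta_t)$ and $q=\lceil e^{2j}(1+\Pi/K)\rceil$. Then $c_n<qK$.

Give the label $*$ to the cells that meet several pieces of $\vartheta$; there are fewer than $K$ of them. Give every other nonempty cell a net point within $1/q$ of the value of $\vartheta$, using one net point per piece. Empty cells take the label of a neighbor.

For this labelling, $g\le\tilde g\le j$, and $\tilde g_t-g_t\le2e^j/q$ outside the starred cells. Therefore
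$$S(g)-S(\tilde g)\le\sum_t\pi_t(e^{\tilde g_t}-e^{g_t})\le K+2e^{2j}\Pi/q\le3K .$$
Write $\psi=K\log(1+N/K)$. By (5.2), $q\le4e^{2j}(1+N/K)(1+\zeta'/K)$, so
$$S(g)\le Cd\,(jK+\psi+\zeta')+\zeta .\tag{5.3}$$

**(3.) Summation over the layers.** We also have the direct bound
$$S(g)\le jN+\Pi\le3jN+2\zeta'.\tag{5.4}$$
Note that $\min(K,N)\le\psi/\log2$. Use (5.4) if $N<K$, and the better of (5.3) and (5.4) if $N\ge K$. In both cases,
$$S(g)\le C_0dj\,\{\psi+\zeta'+\min(\zeta,N)\}.$$
The variable $\xi_y=\zeta'+\min(\zeta,N)$ has mean at most $2\min(1,\nu_y)$. Summing over $y$ and using (2.1) gives the result, with $\xi=\sum_y\xi_y$. ∎

### 5.2 Proof of Theorem 3.1

Fix $\vartheta^0\in\Theta^n$ and let $r_t(\theta)=\log\{\widehat\lambda_t(\theta)/\widehat\lambda_t(\theta_t^0)\}$. For every $\vartheta$, writing $r_t=r_t(\theta_t)$,
$$L_n(\vartheta)-L_n(\vartheta^0)=KL_n(\vartheta^0)-KL_n(\vartheta)+\sum_t(Y_t-\lambda_t)r_t .$$

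For $0<\eta\le1$, apply Proposition 2.1 to $g_t^j(\theta)=(\eta/j)\,r_t(\theta)\mathbf 1\{b_t\le j\}$ and take $j=b$. Since $e^g-1-g\le g^2$ for $|g|\le1$,
$$\sum_t(Y_t-\lambda_t)r_t\le\frac\eta b\sum_t\lambda_tr_t^2+\frac{C_0db^2}\eta\big\{\Psi_n(|\vartheta|)+\xi\big\}.$$

Next, $\mathrm{kl}(\lambda,\lambda e^x)=\lambda(e^x-1-x)\ge\lambda x^2/(2+|x|)$. When $\lambda_t>0$, one of $\widehat\lambda_t(\theta_t)$ and $\widehat\lambda_t(\theta^0_t)$ equals $\lambda_te^x$ with $|x|\ge|r_t|/2$. As $|r_t|\le b$, it follows that
$$\sum_t\lambda_tr_t^2\le10b\,\{KL_n(\vartheta)+KL_n(\vartheta^0)\}.$$
Taking $\eta=\delta/10$ with $0<\delta<1$, we obtain for all $\vartheta$
$$L_n(\vartheta)-L_n(\vartheta^0)\le(1+\delta)KL_n(\vartheta^0)-(1-\delta)KL_n(\vartheta)+\frac{10C_0db^2}\delta\big\{\Psi_n(|\vartheta|)+\xi\big\}.\tag{5.5}$$

Choose $\delta=\varepsilon/3$ and $\vartheta=\widehat\vartheta$. The left side is at least $\kappa\Psi_n(|\widehat\vartheta|)-\kappa\Psi_n(|\vartheta^0|)$. Hence
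$$(1-\delta)KL_n(\widehat\vartheta)\le(1+\delta)KL_n(\vartheta^0)+\kappa\{\Psi_n(|\vartheta^0|)+\xi\},$$
which gives the first claim. The second follows from $\mathbb E\Psi_n(K)\le K\Lambda(n/K)$ and $2H(n)\le3\Lambda(n)\le3K\Lambda(n/K)$. ∎

### 5.3 Proof of Theorem 3.2

Put $M_0=\lceil2\max(\omega_0,\omega_1)\rceil$. The following lemma, proved at the end of this subsection, also serves for Theorem 3.3.

**Lemma 5.1.** *There is $C_*\ge1$, depending only on $\omega_0$ and $\omega_1$, with the following property. Let $Z\ge M_0$, $0<\delta\le1$ and $D\ge1$, and let $1\le\ell\le m$ be integers. Put $B=\lfloor m/\ell\rfloor$, $T_0=\emptyset$ and $T_i=((i-1)\ell,i\ell]$ for $1\le i\le B$. There are laws $P_0,\dots,P_B$ of a count vector $(J_1,\dots,J_m)$ such that:*

*(a) Under $P_i$, the conditional mean of $J_t$ is $\omega_1$ on $T_i$ and $\omega_0$ elsewhere, and $\sum_tP_i(J_t>y)\le m\bar F(y)$ for all $y\ge0$.*

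*(b) The ratios $R_i=dP_i/dP_0$, $1\le i\le B$, are i.i.d. under $P_0$.*

*(c) Set*
$$A=\frac{C_*e^D}\delta,\qquad I=\int_{A/m}^{1/\ell}\lfloor Q(u)\rfloor\frac{du}u,\qquad\bar k=\mathrm{kl}(\omega_1,\omega_0)+\frac{C_*}D+\frac{C_*}{Q(C_*/\ell)} .$$
*If $I>\bar k\ell$, then $P_i(R_i>\delta B)\le C_*\ell\,Q(1/m)/(I-\bar k\ell)^2$.*

The upper bound in Theorem 3.2 follows from Theorem 3.1. For the lower bound, let $K'=\lfloor(K-1)/2\rfloor\ge K/4$ and $m=\lfloor n/K'\rfloor\ge n/K$. Let $Z_1=(1-a)Z/2$, with associated functions $Q_1$, $H_1$ and $\Lambda_1=(1-a)\Lambda/2$. Choose $z_0$ so that $Z_1\ge\max(M_0,1+h_0)$.

**(1.) One hidden segment.** We apply the lemma with $\delta=D=1$, to a variable $\tilde Z$ and a length $\ell$ for which
$$\ell\ge c\Lambda(m),\qquad P_i(R_i\le B)\ge c.\tag{5.6}$$
Let $c_0>0$ be small in terms of $f$ and $\mathbb EZ$. If $c_0\Lambda_1(m)<1$, take $\ell=1$ and $\tilde Z=M_0$. In the construction of the lemma, $R_i$ then has a fixed two-point law with one value below $1$, so (5.6) holds.

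Otherwise take $\ell=\lfloor c_0\Lambda_1(m)\rfloor\le c_0m\,\mathbb EZ_1\le m/(2A)$. Let $\tilde Q$ be $Q_1$ with its values on $(0,2A/m)$ replaced by their average, and let $\tilde Z$ have quantile function $\tilde Q$. Then $\tilde Q\le H_1(m)\le2\Lambda_1(m)$, and
$$2I\ge\int_{A/m}^{1/\ell}\tilde Q(u)\frac{du}u\ge\frac1{3A}\Big\{m\int_0^{2A/m}Q_1(u)\,du+\int_{2A/m}^{1/\ell}Q_1(u)\frac{du}u\Big\}\ge\frac{\Lambda_1(m)-\ell\,\mathbb EZ_1}{3A}.$$
For small $c_0$, this gives $I\ge\Lambda_1(m)/(12A)$ and $\bar k\ell\le I/2$. By (c), $P_i(R_i>B)\le Cc_0\le1/2$, which proves (5.6).

In both cases, $\mathbb E\varphi(\tilde Z)\le\mathbb E\varphi(Z_1)$ for every increasing convex $\varphi$. In the second case this is Jensen's inequality.

**(2.) Embedding in the autoregression.** Concatenate $K'$ independent vectors with laws $P_{i_1},\dots,P_{i_{K'}}$. Complete the sequence to length $n$ by independent $\{0,M_0\}$-valued variables of mean $\omega_0$. With independent uniform variables $U_t$ on $[0,1]$, define
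$$Y_t=J_t+\lfloor h_t+U_t\rfloor,\qquad h_t=h(Y_{t-1},\dots,Y_1,0,\dots).$$
The conditional mean is $\omega_0+h_t$ or $\omega_1+h_t$, with at most $2K'+1\le K$ regimes. By induction, $\mathbb Eh_t\le C$.

Iterating the inequality $Y_t\le J_t+1+h_0+\sum_{k<t}\alpha_kY_{t-k}$ gives
$$Y_t\le\sum_{s=0}^{t-1}p_s\,\frac{J_{t-s}+1+h_0}{1-a},\qquad p_s\ge0,\quad\sum_{s\ge0}p_s=1 .$$
For $\varphi(x)=(x-y)_+$ with $y\ge0$, convexity and (a) yield
$$\sum_t\mathbb E\varphi(Y_t)\le n\,\mathbb E\varphi\Big(\frac{Z_1+1+h_0}{1-a}\Big)\le n\,\mathbb E\varphi(Z).$$
Hence all these laws belong to $\mathcal P_n(K,Z)$.

**(3.) The Bayes risk.** Draw the $K'$ indices independently. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,B\}$. Consider one of the $K'$ vectors, and condition on the other indices. For its intervals $T_i$, put
$$\mathcal L_{e,i}=\sum_{t\in T_i}\mathrm{kl}(\omega_e+h_t,\widehat\mu_t),\qquad e=0,1.$$
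This vector contributes to the Bayes risk at least
$$\frac12\sum_{i=1}^B\mathbb E_0\mathcal L_{0,i}+\frac1{2B}\sum_{i=1}^B\mathbb E_i\mathcal L_{1,i}\ \ge\ \frac1{2B}\sum_{i=1}^B\mathbb E_i\big[\mathbf 1\{R_i\le B\}(\mathcal L_{0,i}+\mathcal L_{1,i})\big].$$
Since $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$, we have $\mathcal L_{0,i}+\mathcal L_{1,i}\ge c\sum_{t\in T_i}(1+h_t)^{-1}$. By the Cauchy-Schwarz inequality and (5.6),
$$\mathbb E_i\Big[\frac{\mathbf 1\{R_i\le B\}}{1+h_t}\Big]\ge\frac{P_i(R_i\le B)^2}{\mathbb E_i(1+h_t)}\ge c .$$
The total Bayes risk is therefore at least $cK'\ell\ge cK\Lambda(n/K)$. ∎

**Proof of Lemma 5.1.** Let $w^*=\log(\delta B)$. For a constant $C_2\ge2$ chosen below, define the nondecreasing function
$$M(w)=\big\lfloor Q(C_2Be^{-w}/m)\big\rfloor\ge M_0 .$$

A block of length $\ell$ and mean $\omega\in\{\omega_0,\omega_1\}$ is generated as follows. Start from $W_0=0$. At step $t$, call the block *active* if $\max_{s<t}W_s\le w^*$. Set $M_t=M(W_{t-1})$ if it is active, and $M_t=M_0$ otherwise. Let $J_t=M_t$ with probability $\omega/M_t$, and $J_t=0$ otherwise. Update $W$ by
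$$\Delta W_t=\log\frac{\omega_1}{\omega_0}\ \text{ if }J_t>0,\qquad\Delta W_t=\log\frac{M_t-\omega_1}{M_t-\omega_0}\ \text{ if }J_t=0 .$$
Then $e^{W_t}$ is the likelihood ratio of $\omega_1$ against $\omega_0$, and $|\Delta W_t|\le c_1$ for a constant $c_1$.

Under $P_i$, the blocks $T_1,\dots,T_B$ are independent, and only $T_i$ uses $\omega_1$. The remaining $m-B\ell$ variables are independent, $\{0,M_0\}$-valued and of mean $\omega_0$. This gives (b) and the first part of (a).

*The tail bound.* Fix $s\in\mathbb R$ and put $V_t=\log(1+e^{W_t-s})$. Then $\Delta V_t=\log(1+v_t)$, where
$$v_t=\frac{e^{W_{t-1}-s}}{1+e^{W_{t-1}-s}}\,(e^{\Delta W_t}-1)$$
has conditional mean zero under $\omega_0$. The quantity $v_t-\log(1+v_t)$ is nonnegative. It is at least a constant $1/c_2$ when $J_t>0$ and $W_{t-1}>s$. Its sum over the block has mean $V_0-\mathbb EV_\ell\le e^{-s}$. Under $\omega_0$, the expected number of steps with $J_t>0$ and $W_{t-1}>s$ is thus at most $c_2e^{-s}$.

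At an active step, $e^{W_t}\le e^{c_1}B$. Under $\omega_1$, the expected number of such active steps is therefore at most $c_2e^{c_1}Be^{-s}$. Choose $C_2=\max\{2,c_2(1+e^{c_1})\}$.

If $0<\bar F(y)<1$, then $y\ge M_0$. Define $s$ by $C_2Be^{-s}=m\bar F(y)$, so that $M(s)\le y$. The event $J_t>y$ then requires an active step with $J_t>0$ and $W_{t-1}>s$. Hence
$$\sum_tP_i(J_t>y)\le C_2Be^{-s}=m\bar F(y).$$
The cases $\bar F(y)\in\{0,1\}$ are immediate. This proves (a).

*The growth of the likelihood ratio.* Define
$$\phi(w)=\frac1D\int_{w-c_1-D}^{w-c_1}M(x)\mathbf 1\{x\ge0\}\,dx,\qquad\Phi(w)=\int_0^w\phi(x)\,dx .$$
The function $\phi$ vanishes on $(-\infty,c_1]$. On $[w-c_1,w+c_1]$ it is bounded by $M(w)$ and has Lipschitz constant at most $M(w)/D$.

Under $\omega_1$, the conditional mean of $\Delta W_t$ is at most $\mathrm{kl}(\omega_1,\omega_0)/M_t+C/M_t^2$, and its conditional second moment is at most $C/M_t$. At an active step, Taylor's formula therefore gives
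$$\mathbb E\big(\Delta\Phi(W_t)\mid\text{past}\big)\le\mathrm{kl}(\omega_1,\omega_0)+\frac C{M(0)}+\frac CD\le\bar k,$$
$$\mathbb E\big((\Delta\Phi(W_t))^2\mid\text{past}\big)\le CM(w^*)\le C_*Q(1/m).$$
Here we used $M(0)\ge Q(C_2/\ell)/2$ and took $C_*$ large.

Since $C_2B/m\ge1/\ell$, the condition $I>0$ forces $w^*>c_1+D$ once $C_*\ge C_2e^{c_1}$. A change of variable then gives
$$\Phi(w^*)\ge\int_0^{w^*-c_1-D}M(x)\,dx\ge I .$$
Stop $W$ when it first exceeds $w^*$, or at time $\ell$. On $\{R_i>\delta B\}$, the martingale part of the stopped process $\Phi(W_t)$ ends at a value of at least $I-\bar k\ell$. Its variance is at most $C_*\ell\,Q(1/m)$, so Chebyshev's inequality proves (c). ∎

### 5.4 Proof of Theorem 3.3

Since $x\Lambda'(x)\le H(x)=o(\Lambda(x))$, we have $\Lambda(x)=x^{o(1)}$. Thus $Q(1/x)=x^{o(1)}$ and $\mathbb EZ^2<\infty$. Also $\ell=\ell_n\to\infty$ and $\ell=n^{o(1)}$.

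**(1.) Lower bound.** Apply Lemma 5.1 with $m=n$ and with $\delta$ and $D$ fixed. Splitting the integral that defines $\Lambda(n)$ gives
$$\Lambda(n)\le AH(n)+\int_{A/n}^{1/\ell}Q(u)\frac{du}u+2\Lambda(\ell).$$
The first and last terms are $o(\Lambda(n))$, because $\Lambda(\ell)=o(\ell)$. Since $Z$ is unbounded, $Q(C_*/\ell)\to\infty$. Hence $I\ge(1-o(1))\Lambda(n)$.

As $v<1$, we can fix $D$ so large that $\limsup\bar k\ell/\Lambda(n)<1$. Then (c) gives
$$p_n:=P_i(R_i>\delta B)=O\big(H(n)/\Lambda(n)\big)\longrightarrow0 .$$

We conclude by the usual truncated second moment argument. Under $P_0$, the variable $\tilde R=B^{-1}\sum_iR_i\mathbf 1\{R_i\le\delta B\}$ has mean $1-p_n$ and variance at most $\delta$. Every test has risk at least
$$\mathbb E_0\min\Big(1,\frac1B\sum_iR_i\Big)\ge1-\mathbb E_0|\tilde R-1|\ge1-p_n-\sqrt\delta .$$
Since $\delta$ is arbitrary, the first claim follows.

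**(2.) The statistic under $\mathcal H_0$.** All stochastic orders below are uniform over the hypothesis considered. Integrating T($Z$) in $y$ gives $\sum_t\mathbb EY_t^2\le n\,\mathbb EZ^2$. By Doob's inequality, $\max_T|\sum_{t\in T}(Y_t-\omega_0)|=O_P(\sqrt n)$. Replacing $\bar Y$ by $\omega_0$ in $G_n$ changes each sum by
$$\log(\omega_0/\bar Y)\sum_{t\in T}(Y_t-\omega_0)+|T|\,\mathrm{kl}(\omega_0,\bar Y),$$
which is $O_P(1)$ uniformly in $T$. With $\beta=\log(\max\Theta/\min\Theta)$ and the notation of Section 5.1,
$$G_n\le\sum_yG^{(y)}+O_P(1),\qquad G^{(y)}=\max_T\sup_{|r|\le\beta}S_T(r).$$

Fix $y$ and $\varepsilon>0$. Use now the cells defined by $c_t=\lfloor\Pi_t\rfloor$, each of which has mass at most $2$. Let $\mathcal G=\{\pm\beta(1+\varepsilon)^{-j}:j\ge0\}$. For $i\ge0$ and $r\in\mathcal G$, let $\tilde g_t$ equal $0$, $\beta$ or $r$ according as $c_t<i$, $c_t=i$ or $c_t>i$. If $T=[s,t]$ and $c_s=i$, then
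$$S_T(r)\le S_{[1,t]}(\tilde g)+2e^\beta .$$
The weights $(1+i)^{-1-\varepsilon}|r|^\varepsilon$ are summable over $i$ and $r$. By (5.1), there is $\zeta\ge0$ with $\mathbb E\zeta\le C$ such that, for all $T$ and all $r\in\mathcal G$,
$$S_T(r)\le(1+\varepsilon)\log(1+\Pi)+\varepsilon\log(\beta/|r|)+\zeta .$$

Put $U=1+N+\Pi$. If $|r|<\beta/U$, then $S_T(r)\le C$. Otherwise choose $r'\in\mathcal G$ between $r/(1+\varepsilon)$ and $r$. Since $S_T$ is concave and vanishes at zero, $S_T(r)\le(1+\varepsilon)S_T(r')_+$. With $\gamma=(1+\varepsilon)(1+2\varepsilon)$, we obtain
$$G^{(y)}\le\gamma\log U+C(1+\zeta).$$
Now $\log U\le\log(1+\nu_y)+U/(1+\nu_y)$ and $\mathbb EU=1+2\nu_y$. We also have $G^{(y)}\le\beta N+\Pi$. Together these give
$$\mathbb E\big(G^{(y)}-\gamma\log(1+\nu_y)\big)_+\le C\min(1,\nu_y).$$
By (2.1), $G_n\le\gamma\Lambda(n)+O_P(H(n))$. Choosing $\varepsilon$ with $\gamma<v'$ makes the first error probability tend to zero.

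**(3.) The statistic under $\mathcal H_1$.** Let $T$ be the changed interval and $M=Q(1/n)\le H(n)$. Then
$$\sum_t\mathbb E(Y_t-M)_+\le n\,\mathbb E(Z-M)_+\le H(n),\qquad\sum_{t\in T}\mathbb E\min(Y_t,M)^2\le\omega_1\ell H(n).$$
Centering the two parts of $Y_t$ by their conditional means gives
$$\mathbb E\Big|\sum_{t\in T}(Y_t-\omega_1)\Big|\le\sqrt{\omega_1\ell H(n)}+2H(n)=o(\ell).$$
Moreover $\bar Y\to\omega_0$ in probability. Hence
$$G_n\ge\ell\,\mathrm{kl}(\omega_1,\omega_0)(1-o_P(1))=(v-o_P(1))\Lambda(n),$$
and the second error probability tends to zero. ∎

### 5.5 Proof of Theorem 3.4

Let $\vartheta^*$ be the true parameter sequence. For $t$ in regime $j$, put $e_t=\sup_\theta|\widehat\lambda_t(\theta)-\lambda_{t,j}(\theta)|$. By (A3) and Minkowski's inequality,
$$(\mathbb Ee_t^2)^{1/2}\le C\sum_{k\ge t-t^*_{j-1}}\alpha_k .$$
Thus $\sum_t\mathbb Ee_t^2\le C\Gamma_n$. Since $\mathrm{kl}(u,v)\le(u-v)^2/v$, we get $\mathbb E\,KL_n(\vartheta^*)\le C\Gamma_n$.

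By (2.1), $\mathbb E\max_tY_t\le H(n)$. Hence $b=O_P(\log\Lambda(n))$, and $b=O(1)$ under (A1). Also $\Psi_n(1)+\xi=O_P(\Lambda(n))$. Inequality (5.5), with $\vartheta^0=\vartheta^*$ and $\delta=1/2$, provides a nonnegative $\Delta_n=o_P(\kappa_n)$ such that
$$L_n(\vartheta)-L_n(\vartheta^*)\le-\tfrac12KL_n(\vartheta)+|\vartheta|\Delta_n\quad\text{for all }\vartheta .$$
With $\widetilde K=|\widetilde\vartheta|$, the definition (3.2) then gives
$$KL_n(\widetilde\vartheta)+\kappa_n(\widetilde K-K^*)\le2\widetilde K\Delta_n .$$
The event $2(K^*+1)\Delta_n<\kappa_n$ has probability tending to one. On it, $\widetilde K\le K^*$ and $KL_n(\widetilde\vartheta)\le(K^*+1)\kappa_n=o(n)$.

Let $D_{t,j}(\theta)=\big(\lambda_{t,j}(\theta)^{1/2}-\lambda_{t,j}(\theta_j^*)^{1/2}\big)^2$. By (A3), it is continuous in $\theta$ and its supremum is integrable. Its mean $\bar D_j(\theta)$ is continuous and vanishes only at $\theta_j^*$. The uniform ergodic theorem gives
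$$\max_{s\le n}\sup_\theta\Big|\sum_{t\le s}\{D_{t,j}(\theta)-\bar D_j(\theta)\}\Big|=o(n)\quad\text{a.s.}$$
In regime $j$, $D_{t,j}(\theta)\le2\,\mathrm{kl}(\lambda_t,\widehat\lambda_t(\theta))+2e_t$, and $\sum_te_t=o_P(n)$. As $\widetilde\vartheta$ has at most $K^*$ pieces, it follows that
$$\sum_j\ \sum_{t^*_{j-1}<t\le t_j^*}\bar D_j(\widetilde\theta_t)=o_P(n).$$

By compactness of $\Theta$, the step function defined by $\widetilde\vartheta$ on $[0,1]$ converges in $L^1$, in probability, to the true one. It has at most $K^*$ pieces and the limit has exactly $K^*$. Hence its number of pieces, its jump locations and its values all converge. ∎

### 5.6 Proof of Theorem 3.5 and Corollary 3.6

We construct bounded homogeneous processes $Y^{(j)}$ by induction, starting from an i.i.d. process $Y^{(0)}$ and $n_0=1$.

Choose a large $n_j>n_{j-1}$ in the subsequence and write $\ell=\ell_{n_j}$. Choose a period $m_j\in[n_j,\ n_j+m_1\cdots m_{j-1}]$ coprime to the previous periods. Mark one interval of length $\ell$ in each period, with an independent uniform phase. Let $M_j=\lceil j\ell\omega_0\rceil$. To obtain $Y^{(j)}$, replace $Y_t^{(j-1)}$ at each marked time by an independent copy of
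$$X+M_jX',\qquad X\sim G,\quad X'\sim\text{Bernoulli}\big((\omega_0-\omega_1)/M_j\big),$$
with $X$ and $X'$ independent.

Given the phases, the observations are independent with mean $\omega_0$. The process is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is ergodic. Thus $Y^{(j)}$ is bounded and homogeneous.

With probability $(n_j-\ell+1)/m_j$, which tends to one as $n_j$ grows, the marked times in $[1,n_j]$ form one uniformly placed interval of length $\ell$. With probability at least $1-1/j$, all its Bernoulli variables vanish. Applying the hypothesis to $Y^{(j-1)}$, we may therefore choose $n_j$ so that
$$\mathbb P\big(\widehat K_{n_j}(Y^{(j)})>1\big)\ge1-2/j .$$
Since $\ell^p=o(n_j)$, we may also require
$$\frac\ell{n_j}\le\frac{2^{-j}}{n_{j-1}},\qquad\frac\ell{n_j}\,\mathbb E(X+M_jX')^p\le\frac{Cj^{p-1}\ell^p}{n_j}\le2^{-j}.$$

By the first requirement and the Borel-Cantelli lemma, each coordinate is replaced finitely often. The limit $Y$ is homogeneous by the argument above, since a countable product of cyclic rotations of pairwise coprime orders is ergodic. The second requirement gives $\mathbb EY_0^p<\infty$. Finally, $Y$ and $Y^{(j)}$ differ on $[1,n_j]$ with probability at most $2^{-j}$. Hence $\mathbb P(\widehat K_{n_j}(Y)>1)\to1$, which proves the theorem.

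For the corollary, suppose first that $\liminf\kappa_n/n^{1/p}>0$. If $\mathbb EZ^p<\infty$, then $\bar F(y)=o(y^{-p})$. The substitution $y=n^{1/p}u$ and dominated convergence give $\Lambda(n)=o(n^{1/p})$. Theorem 3.4 applies, with (A1) and $\Gamma_n=0$.

Conversely, suppose that $\kappa_n=o(n^{1/p})$ along a subsequence. Choose $\omega_1<\omega_0$ in $\Theta$, and $\ell_n\to\infty$ with $\kappa_n=o(\ell_n)$ and $\ell_n=o(n^{1/p})$. Consider the overwritten data of Theorem 3.5, and measure $L_n$ relative to the constant fit $\omega_0$. Every constant fit gains at most
$$n\,\mathrm{kl}(\bar Y,\omega_0)=O_P(1+\ell_n^2/n)=o_P(\ell_n).$$
The true fit has at most three pieces and gains $\ell_n\mathrm{kl}(\omega_1,\omega_0)(1+o_P(1))$. So $|\widetilde\vartheta|$ satisfies the hypothesis of Theorem 3.5, and $\widetilde\vartheta$ is inconsistent for some process without change. ∎
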